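# γ-Boost Is Tail-Optimal in the Light-Tailed G/G/1 with Non-Clumping Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider how a single server that knows job sizes should schedule so that very long response times are rare. Yu and Scully showed that their γ-Boost policy minimizes the constant $C$ in $\mathbf P[T>t]\sim Ce^{-\gamma t}$ for the M/G/1 with class I job sizes. They conjectured that the same holds in the G/G/1.

We prove that preemptive γ-Boost is tail-optimal without assuming Poisson arrivals, independence, or class I sizes. The input may be any stable stationary ergodic sequence with two properties: First-Come First-Served (FCFS) has a finite positive decay rate $\gamma$, and the number of arrivals in the next time unit has bounded exponential moments given the past. For such input, no policy has a tail that eventually stays below γ-Boost's by a constant factor, even if it knows the future. For the GI/GI/1 with positive interarrival times and a locally exponential FCFS tail, we also compute γ-Boost's exact gain over FCFS. There we prove that γ-Boost is asymptotically optimal on average over every long window of thresholds, uniformly over policies. Examples show that neither the arrival condition nor preemption can be dropped, and that windows cannot be replaced by single thresholds.

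## 1 Introduction, background, and main ideas

Latency targets usually limit the fraction of jobs whose response time exceeds a large threshold. For light-tailed job sizes, the best possible asymptotic behavior of this fraction was found only recently, by Yu and Scully [15]. Their answer assumes Poisson arrivals and independent sizes from a restricted class. Real traffic is often paced or correlated, so one would like to know whether the optimal policy depends on these assumptions.

We show that it largely does not. The same policy is optimal for a very wide class of stationary inputs, and all it needs to know about the input law is one number.

### 1.1 Background on Boost and tail optimality

The *γ-Boost* policy [15] serves the job with the least *boosted arrival time* $a-b(s)$. Here $a$ is the job's arrival time, $s$ is its size, $\gamma$ is the decay rate of the FCFS response time, and
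$$b(s)=\frac1\gamma\log\frac1{1-e^{-\gamma s}}.\tag{1}$$
Write $T$ for the response time under γ-Boost and $T_\pi$ for that under a policy $\pi$. Let
$$r_\pi(t)=\frac{\mathbf P[T_\pi>t]}{\mathbf P[T>t]}.$$

The main theorem of [15] concerns the M/G/1 with *class I* sizes, meaning that the moment generating function is finite near $0$ and diverges at the edge of its domain. It computes γ-Boost's *tail constant* $\lim_t e^{\gamma t}\mathbf P[T>t]$ and shows that no policy has a smaller one.

Strong tail optimality, as defined by Boxma and Zwart [6], asks that $\liminf_t r_\pi(t)\ge1$ for every $\pi$. The comparison in [15] gives this for competitors that have tail constants. Some restriction is necessary, because a policy with an oscillating tail can win at a sparse set of thresholds (Example 6.3). To cover all competitors, we call γ-Boost *tail-optimal* if
$$\limsup_{t\to\infty}r_\pi(t)\ge1\quad\text{for every policy }\pi.$$
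When tail constants exist, this says that γ-Boost has the least one.

### 1.2 Progress so far: richer schedulers, but Poisson arrivals

Nudge [9] was the first policy shown to improve on FCFS's tail constant, and γ-Boost was the first to minimize it. Harlev, Yu, and Scully [10] then handled unknown sizes with a Gittins policy. Yu et al. [14] proved γ-Boost optimal for the M/G/$k$ in heavy traffic. Charlet and Van Houdt [7] studied schedulers that see job types but not arrival times. Li et al. [11] treated multiple servers with heavy tails.

All of these works assume Poisson arrivals. For general light-tailed input, the optimality results we know of concern only the decay rate [12]. Yu and Scully [15, Section 7.1] conjecture that γ-Boost remains optimal in the G/G/1 whenever FCFS has a tail constant. We address a broader question:

> *Which properties of the input does γ-Boost's optimality actually require?*

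### 1.3 Obstacle: there is no constant to compute

The proof in [15] computes two constants, one for γ-Boost and one for a relaxed system, and finds that they agree. Both computations use Poisson arrivals and a simple pole of the workload transform at $\gamma$.

For dependent input there is no transform formula, and there may be no tail constant. Even in the M/G/1, the pole can disappear outside class I. A long delay may then be caused by one huge job instead of a slow buildup, and $\mathbf E[e^{\gamma T}]$ may be finite, so that limits of transforms no longer isolate the tail.

### 1.4 Key idea: spread each job's cost over its service

We compare policies directly, without computing either tail. If a job of size $s$ arrives at $a$ and is served without interruption until time $c$, then (1) gives
$$e^{\gamma(c-a)}=\gamma\int_{c-s}^{c}e^{\gamma(u-(a-b(s)))}\,du.$$
The right side charges each unit of work for its lateness relative to the boosted arrival time. Preemptive γ-Boost minimizes the total charge on every sample path, and it still does so if the exponential is replaced by any increasing convex function. We may therefore use costs that look like $e^{\gamma x}$ locally but concentrate on a chosen part of the tail.

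Spreading a completion cost over a job's service is the idea behind mean busy time relaxations [8]. Harlev et al. [10] also use a surrogate cost that is minimized on each sample path. What we add is the use of locally exponential costs, and the estimates that make the surrogate accurate for general input.

### 1.5 Technical challenge: interrupted jobs and tiny jobs

The spread cost can differ from the true cost in two ways. A job may be interrupted for a long time, or it may be so small that its boost exceeds the range on which the cost looks exponential. We handle the first using the fact that only smaller jobs can interrupt. We handle the second by capping boosts and then bounding the effect of removing the cap. Both steps need a bound on the number of arrivals in a short interval, but neither needs any assumption on sizes.

### 1.6 Contributions

- (Section 3) For the GI/GI/1 with positive interarrival times and a locally exponential FCFS tail, we compute the limiting ratio of γ-Boost's tail to FCFS's (Theorem 3.1). This includes cases where one huge job causes the delay.
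- (Section 4) We prove a nonasymptotic inequality that compares γ-Boost with any policy (Theorem 4.2).
- (Section 5) We prove that preemptive γ-Boost is tail-optimal for every stable, stationary ergodic, non-clumping input with $0<\gamma<\infty$ (Theorem 5.1). In the setting of Section 3, we prove optimality on long finite windows, uniformly over policies (Theorem 5.2). This strengthens [15] even for the class I M/G/1.
- (Section 6) We give three counterexamples to stronger statements.

Appendix A extends Theorem 5.1 to nonpreemptive schedulers that see only one of finitely many job labels, under a moment condition.

## 2 System model and policies

Jobs are indexed by $n\in\mathbb Z$. Job $n$ has size $S_n>0$ and arrives at time $a_n$, where $a_0=0$ and $A_n=a_n-a_{n-1}\ge0$. The server has unit speed and may preempt at no cost. Let
$$\mathcal F_n=\sigma(A_j,S_j:j\le n),\qquad N_n(u)=\#\{j\ge n:a_j\le a_n+u\}.$$
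We usually omit the index $0$. We write $\mathbf E[X;E]$ for $\mathbf E[X\mathbf 1_E]$.

### 2.1 Assumptions on the input

**Definition 2.1.** The input is *admissible* if the following hold.

- **(A1)** The sequence $(A_n,S_n)$ is stationary and ergodic, and $\mathbf E[S]<\mathbf E[A]<\infty$.
- **(A2)** The stationary FCFS response time $R$ has *decay rate* $\gamma=\sup\{\theta:\mathbf E[e^{\theta R}]<\infty\}$ in $(0,\infty)$.
- **(A3)** Arrivals are *non-clumping*: for each $\theta>0$ there is a constant $\Lambda(\theta)$ with $\mathbf E[e^{\theta N(1)}\mid\mathcal F_0]\le e^{\Lambda(\theta)}$ almost surely.

Under (A1), Loynes's construction [2, Chapter 2] gives finite stationary FCFS response times $R_n=W_n+S_n$, where $W_{n+1}=(R_n-A_{n+1})^+$. The jobs with $W_n=0$ split $\mathbb Z$ into finite blocks, which we call *busy periods*. Let $H(u)=\mathbf P[R>u]$.

Condition (A3) holds whenever $\mathbf P[A_1\le x\mid\mathcal F_0]\le\eta(x)$ for a deterministic function with $\eta(x)\to0$ as $x\downarrow0$. Indeed, Chernoff's bound then gives
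$$\mathbf P[N(1)>n\mid\mathcal F_0]\le e^s(\eta(x)+e^{-sx})^n\qquad(s,x>0),$$
and the base can be made arbitrarily small. This covers positive i.i.d. interarrival times that are independent of an arbitrary size sequence. It also covers arrivals of bounded conditional intensity, such as finite-state Markov-modulated Poisson arrivals with state-dependent sizes.

**Lemma 2.2.** *If $p_k\ge0$ and $\sum_{k\ge1}p_k\le\theta$, then*
$$\mathbf E\Big[\exp\Big(\sum_kp_kN(k)\Big)\Bigm|\mathcal F_0\Big]\le\exp\Big(\frac{\Lambda(\theta)}\theta\sum_kkp_k\Big).$$

*Proof.* Let $\tau_0=0$, and let $\tau_{i+1}=\tau_i+N_{\tau_i}(1)$ be the first job to arrive after time $a_{\tau_i}+1$. These are stopping times, and $N(k)\le\tau_k$. Applying (A3) $k$ times gives $\mathbf E[e^{\theta N(k)}\mid\mathcal F_0]\le e^{k\Lambda(\theta)}$. Now use Hölder's inequality with exponents $\theta/p_k$. ∎

### 2.2 Policies

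A *schedule* gives job $n$ a service rate $x_n(u)\ge0$ at times $u\ge a_n$, with $\sum_nx_n\le1$ and $\int x_n=S_n$. A *policy* $\pi$ is a sequence of finite response times $T_{\pi,n}$ that is jointly stationary with the input and feasible in the following sense: the jobs of each busy period have a schedule that finishes each job $n$ by time $a_n+T_{\pi,n}$. This includes stationary policies that randomize, idle, or know the future.

**Lemma 2.3.** *Let $Y_n,Y'_n\ge0$ be jointly stationary with the input. If $\sum_{n\in\beta}Y_n\le\sum_{n\in\beta}Y_n'$ for every busy period $\beta$, then $\mathbf E[Y_0]\le\mathbf E[Y_0']$.*

*Proof.* Let $\beta_0$ be the busy period of job $0$. By stationarity,
$$\mathbf E[Y_n/|\beta_0|;\,n\in\beta_0]=\mathbf E[Y_0/|\beta_0|;\,-n\in\beta_0].$$
Summing over $n$ gives $\mathbf E[Y_0]=\mathbf E\big[|\beta_0|^{-1}\sum_{n\in\beta_0}Y_n\big]$. The same holds for $Y'$. ∎

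Let $B_n=b(S_n)$. Job $i$ *outranks* job $j$ if $a_i-B_i<a_j-B_j$, with ties going to the smaller index. Unless stated otherwise, γ-Boost is preemptive: it always serves the best-ranked job present. Its response times are $T_n$.

The function $b$ is decreasing and decays exponentially. It is also its own inverse, since $e^{-\gamma b(s)}+e^{-\gamma s}=1$. Hence $B_n>x$ if and only if $S_n<b(x)$.

### 2.3 The GI/GI/1 and locally exponential tails

By a *light-tailed GI/GI/1* we mean a stable queue in which $(A_n)$ and $(S_n)$ are independent i.i.d. sequences with finite means, $A>0$, $\mathbf P[S>A]>0$, and $\mathbf E[e^{\theta S}]<\infty$ for some $\theta>0$. Such a queue is admissible, with
$$\gamma=\sup\{\theta:\mathbf E[e^{\theta(S-A)}]\le1\}.$$
This follows from the bounds $\mathbf E[e^{\theta R}]\le\mathbf E[e^{\theta S}]\sum_{k\ge0}\mathbf E[e^{\theta(S-A)}]^k$ and $R_1\ge R_0+S_1-A_1$. By Fatou's lemma, $m=\mathbf E[e^{\gamma(S-A)}]\le1$.

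We call the FCFS tail *locally exponential* if $H(t+y)/H(t)\to e^{-\gamma y}$ as $t\to\infty$, for every $y$. There are two standard cases.

- Suppose $m=1$, $\mathbf E[Se^{\gamma S}]<\infty$, and $S-A$ is nonlattice. The Cramér–Lundberg theorem gives $H(t)\sim C_{\rm FCFS}e^{-\gamma t}$ [1, Section XIII.5]. This includes the class I M/G/1.
- Suppose $m<1$ and $S$ is in the convolution-equivalent class $\mathcal S(\gamma)$. Then $H(t)$ is asymptotically proportional to $\mathbf P[S>t]$ [4, 16]. An example is $\mathbf P[S>t]=e^{-t}(1+t)^{-2}$ with Poisson arrivals of rate below $1$.

Put $g(t)=e^{\gamma t}H(t)$. For a locally exponential tail, Potter's bounds [5, Theorem 1.5.6] give, for each $\eta>0$, a constant $c_\eta\ge1$ with
$$g(u)\le c_\eta e^{\eta|u-t|}g(t)\qquad(t\ge0,\ u\in\mathbb R).\tag{2}$$
In particular, $H(u-y)\le c_\gamma e^{2\gamma y}H(u)$ for all real $u$ and all $y\ge0$.

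### 2.4 Comparison tool: capped Boost

Fix an integer $M\ge1$. *Capped Boost* is defined like preemptive γ-Boost, but with boosts $\hat B_n=\min\{B_n,2M\}$. Its response times are $\hat T_n$. We call job $n$ *tiny* if $B_n>2M$ and *ordinary* otherwise.

## 3 Analysis of Boost's tail in the GI/GI/1

We express γ-Boost's gain over FCFS in terms of the work that job $0$ passes and the work that passes it:
$$U=\sum_{n<0}S_n\mathbf 1(a_n-B_n>-B_0),\qquad V=\sum_{n>0}S_n\mathbf 1(a_n-B_n<-B_0).$$
Define a law $\mathbf P^*$ under which all the $A_n$ and $S_n$ are independent. For $n\ge1$ they keep their original laws. For $n\le0$,
$$\mathbf P^*[A_n\in dx]=\frac{e^{-\gamma x}\mathbf P[A\in dx]}{\mathbf E[e^{-\gamma A}]},\qquad \mathbf P^*[S_n\in ds]=\mathbf E[e^{-\gamma A}]\,e^{\gamma s}\mathbf P[S\in ds].$$
The remaining mass $1-m$ is placed on $S_n=\infty$, in which case $B_n=0$.

**Theorem 3.1.** *In a light-tailed GI/GI/1 with locally exponential FCFS tail,*
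$$\lim_{t\to\infty}\frac{\mathbf P[T>t]}{H(t)}=\kappa:=\mathbf E^*[e^{\gamma(V-U)}]\in(0,\infty).$$
*If $m=1$, nonpreemptive γ-Boost has the same limit. For Poisson arrivals of rate $\lambda$, whatever the value of $m$,*
$$\kappa=\frac\gamma{\lambda+\gamma}\exp\big(\lambda\mathbf E[b(S)(e^{\gamma S}-1)]\big).\tag{3}$$

For class I sizes, (3) agrees with the constant in [15].

### 3.1 Approach: look backward from a delayed job

The law $\mathbf P^*$ describes the input as seen by a job with a very long FCFS delay. Its past is exponentially tilted, and an infinite size stands for a single job that caused the delay. This is an instance of the tail process of Basrak and Segers [3], though we prove what we need directly. We begin with a bound that lets us treat later arrivals as fixed.

### 3.2 Bounding the effect of later arrivals

Let $\mathcal A=\sigma(A_n:n\ge1)$, and define
$$\bar V=\sum_{n\ge1}\min\{S_n,b(a_n)\},\qquad v=\sum_{n\ge1}b(a_n).$$
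Then $\bar V\le v<\infty$ almost surely.

**Lemma 3.2.** *In the setting of Theorem 3.1, $T\le R+\bar V$, with or without preemption. There is an integrable $\mathcal A$-measurable $D$ such that*
$$\mathbf P[R+\bar V>u\mid\mathcal A]\le DH(u)\quad\text{for all }u.$$

*Proof.* A later job $n$ that outranks job $0$ has $B_n>a_n$, so $S_n<b(a_n)$. This proves the first claim.

Choose $y$ with $\mathbf P[A\le y]\ge\frac12$. Since $R_1\ge R+S_1-A_1$, there is a constant $c_1\ge1$ with
$$\mathbf P[R+S_1>u]\le2H(u-y)\le c_1H(u).\tag{4}$$
By induction, $\mathbf P[R+S_1+\dots+S_k>u]\le c_1^kH(u)$. Moreover,
$$\bar V\le\sum_{1\le n<N(1)}S_n+\sum_{k\ge2}b(k-1)N(k).$$
We may therefore take $D=c_\gamma c_1^{N(1)}\exp\big(2\gamma\sum_{k\ge2}b(k-1)N(k)\big)$. It is integrable by Lemma 2.2. ∎

### 3.3 The limiting tail ratio

*Proof of Theorem 3.1.*

**Huge jobs.** For fixed $h$ and $y$, conditioning on $(A_0,S_0)$ and using bounded convergence gives
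$$\mathbf P[R>t+y,\,S_0\le h]/H(t)\to e^{-\gamma y}\,\mathbf E[e^{\gamma(S-A)};S\le h].$$
By a diagonal argument, we can let $h=h(t)\to\infty$ so slowly that the limit is $me^{-\gamma y}$ for all rational $y$. Monotonicity extends this to all $y$.

Call job $n$ *huge* if $S_n>h$ and $A_n\ge b(h)$. By (4),
$$\mathbf P[R>t+y,\,A_0<b(h)]\le c_1\mathbf P[A<b(h)]H(t+y)=o(H(t)).$$
Consequently,
$$\mathbf P[R>t+y,\ \text{job }0\text{ is huge}]/H(t)\to(1-m)e^{-\gamma y}.\tag{5}$$

**Decomposing the past.** Condition on all pairs $(A_n,S_n)$ with $n\ge1$, so that $v$ is a constant. For $k\ge0$, let $\xi$ denote the $k$ pairs with $-k<n\le0$, and let $X$ be the sum of their differences $S_n-A_n$. Consider the following events.

- $E_k$, for $k\ge1$: all sizes in $\xi$ are at most $h$, and $-a_{-k+1}<B_0\le-a_{-k}$.
- $E_k'$, for $k\ge0$: all sizes in $\xi$ are at most $h$, job $-k$ is huge, and either $k=0$ or $-a_{-k}<B_0$.

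These events are disjoint. Under $\mathbf P^*$, read "at most $h$" as "finite" and "huge" as "infinite". They then partition the sample space.

Fix one such event $E$, and fix a value of $\xi$ that meets its conditions on $B_0$. The Lindley recursion gives $R=\max\{R_{-k}+X,c(\xi)\}$ for a constant $c(\xi)$. Local exponentiality and (5) then give
$$\mathbf P[E,\,R>t+y\mid\xi]/H(t)\to\omega e^{-\gamma y},\tag{6}$$
where $\omega=e^{\gamma X}$ for $E_k$ and $\omega=(1-m)e^{\gamma X}$ for $E_k'$. In both cases $\omega\,\mathbf P[d\xi]=\mathbf P^*[E,d\xi]$.

**The response time on each event.** Under $\mathbf P^*$, the event $E$ and the value $\xi$ determine $z=V-U\in[-\infty,v]$. We claim that $T-R\to z$ uniformly on $E\cap\{R>t-v\}$ as $t\to\infty$.

Write $T=R-U'+V'$. Here $U'$ is the remaining work at time $0$ of the earlier jobs that job $0$ outranks, and $V'$ is the part of $V$ that arrives before $T$. We have $V-V'\le\sum_{a_n\ge T}b(a_n)$, which vanishes as $T\to\infty$.

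- On $E_k$, every job $n\le-k$ outranks job $0$. For large $t$, some of these jobs are present throughout $[a_{-k},0]$. No job counted in $U$ has then been served, so $U'=U$.
- On $E_0'$, we have $A_0>B_0$, so $U'=0$. Since $B_0<b(h)\to0$, monotone convergence shows that $V$ tends to its value at $B_0=0$.
- On $E_k'$ with $k\ge1$, job $0$ outranks job $-k$ for large $t$. Hence $U'\ge h+a_{-k}\to\infty$, which matches $z=-\infty$.

This proves the claim.

**Taking the limit.** Since $T>t$ implies $R>t-v$, the claim and (6) give
$$\frac{\mathbf P[E,\,T>t\mid\xi]}{H(t)}\to\omega e^{\gamma z},\qquad\frac{\mathbf P[E,\,T\le t,\,R>t-v\mid\xi]}{H(t)}\to\omega(e^{\gamma v}-e^{\gamma z}).$$
Integrate over $\xi$ and sum over the events. Still conditionally on later jobs, Fatou's lemma gives
$$\liminf_t\frac{\mathbf P[T>t]}{H(t)}\ge\mathbf E^*[e^{\gamma(V-U)}],\qquad\liminf_t\frac{\mathbf P[T\le t,\,R>t-v]}{H(t)}\ge e^{\gamma v}-\mathbf E^*[e^{\gamma(V-U)}].$$
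The two ratios add up to $H(t-v)/H(t)\to e^{\gamma v}$, so each converges to its lower bound.

We now remove the conditioning by dominated convergence. Integrate first over later sizes, with bound $c_\gamma e^{2\gamma v}$, and then over later arrival times, with bound $D$. The limit is $\kappa\le\mathbf E[D]$. It is positive because $\mathbf P^*[U<\infty]>0$.

If $m=1$, only the events $E_k$ carry weight. The argument for them also works without preemption, with $V'$ counting arrivals before job $0$ starts.

**Poisson arrivals.** Under $\mathbf P^*$, earlier jobs form a marked Poisson process. Finite sizes have intensity $\lambda e^{\gamma s}\mathbf P[S\in ds]$, and infinite sizes have rate $\nu=\gamma-\lambda\mathbf E[e^{\gamma S}-1]$. Given $B_0=x$, the variables $U$ and $V$ are independent, and the Poisson exponential formula gives
$$\log\mathbf E^*[e^{\gamma V}\mid B_0=x]=\lambda\mathbf E[(e^{\gamma S}-1)(b(S)-x)^+],$$
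$$\log\mathbf E^*[e^{-\gamma U}\mid B_0=x]=-\nu x-\lambda\mathbf E[(e^{\gamma S}-1)(x-b(S))^+].$$
These sum to $\lambda\mathbf E[b(S)(e^{\gamma S}-1)]-\gamma x$. Finally, $\mathbf E^*[e^{-\gamma B_0}]=1-\mathbf E^*[e^{-\gamma S_0}]=\gamma/(\lambda+\gamma)$, which gives (3). ∎

## 4 A fractional scheduling problem that bounds the tail

We now return to an arbitrary admissible input and define the costs used to compare policies.

**Definition 4.1.** For $0<\varepsilon\le\gamma/2$, an *$\varepsilon$-cost* is a function
$$f(x)=\int_{-\infty}^xe^{\gamma u}w(u)\,du,$$
where the *weight* $w$ is positive and $\log w$ is $\varepsilon$-Lipschitz.

Every $\varepsilon$-cost is increasing and convex. For all real $x,y$ and every random variable $X$, it satisfies
$$e^{\gamma y-\varepsilon|y|}\le\frac{f(x+y)}{f(x)}\le e^{\gamma y+\varepsilon|y|},\tag{7}$$
$$\mathbf E[f(X)]=\int_{\mathbb R}e^{\gamma u}w(u)\,\mathbf P[X>u]\,du.\tag{8}$$
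In particular, $e^{\gamma y/2}\le f(x+y)/f(x)\le e^{2\gamma y}$ for $y\ge0$, and $\gamma\int_{-\infty}^xf\le2f(x)$.

**Theorem 4.2.** *Fix an admissible input and $\delta>0$. There are $\varepsilon\in(0,\gamma/2]$ and $C<\infty$ such that, for every $\varepsilon$-cost $f$, every $t\ge0$, and every policy $\pi$,*
$$\mathbf E[f(T)]\le(1+\delta)\,\mathbf E[(f(T_\pi)-f(t))^+]+\delta\,\mathbf E[f(R)]+C\,\mathbf E[f(\min\{T,t\})].$$

We first compare capped Boost with $\pi$ on each busy period, and then remove the cap.

### 4.1 The fractional problem

The following is a form of the classical earliest-due-date argument.

**Lemma 4.3.** *Take finitely many jobs with arrival times, sizes, and due dates $d_1\le\dots\le d_n$. Let $\varphi\ge0$ be convex and nondecreasing. Always serving the lowest-indexed job present minimizes $\sum_i\int\varphi(u-d_i)x_i(u)\,du$ over all schedules.*

*Proof.* Let $\psi_k(u)=\varphi(u-d_k)-\varphi(u-d_{k+1})$ for $k<n$, and let $\psi_n(u)=\varphi(u-d_n)$. Each $\psi_k$ is nonnegative and nondecreasing. The objective equals
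$$\sum_k\int\psi_k(u)\,(x_1+\dots+x_k)(u)\,du.$$
The priority schedule works on jobs $1,\dots,k$ whenever one of them is present, so it minimizes their total remaining work at all times. It therefore minimizes the $k$th integral for every $k$. ∎

Put $G_n=2M+3MN_n(2M)$ and
$$c(M,\varepsilon)=\frac\gamma{\gamma-\varepsilon}\cdot\frac{e^{4\varepsilon M}}{(1-e^{-\gamma M/2})^3}.$$

**Lemma 4.4.** *For every $\varepsilon$-cost $f$, every $t\ge0$, and every policy $\pi$,*
$$\mathbf E\big[f(\hat T);\ \text{job }0\text{ is ordinary},\ \hat T>\max\{G,t+5M\}\big]\le c(M,\varepsilon)\,\mathbf E[(f(T_\pi)-f(t))^+].$$

*Proof.* Apply Lemma 4.3 to each busy period, with $d_n=a_n-\hat B_n$ and $\varphi=\gamma(f-f(t+3M))^+$. We bound one job's term in the objective under each policy, dropping its index.

**Under $\pi$.** The term is at most $\int_0^S\varphi(T_\pi+\hat B-y)\,dy$, which vanishes if $T_\pi\le t+M$. Otherwise, (7) and (1) bound it by
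$$f(T_\pi)\,e^{2\varepsilon M}e^{\gamma B}\,\gamma\int_0^Se^{-(\gamma-\varepsilon)y}\,dy\le\frac{\gamma e^{2\varepsilon M}}{\gamma-\varepsilon}f(T_\pi).$$
In this case we also have $f(T_\pi)\le(f(T_\pi)-f(t))/(1-e^{-\gamma M/2})$.

**Under capped Boost.** Suppose the job is ordinary and $\hat T>\max\{G,t+5M\}$. Any job that interrupts it arrives later and has a larger capped boost. The interrupting job is therefore smaller, and it arrives before time $a+2M$.

It follows that the last $\min\{S,M\}$ units of service are uninterrupted. If $S\ge3M$, this is because at least $M$ units remain at time $a+2M$. If $S<3M$, the job receives no service before time $a+2M$, since otherwise it would finish by $a+G$.

For $0\le y\le M$ we have $\hat T+B-y>t+4M$ and $|B-y|\le2M$. Thus
$$\varphi(\hat T+B-y)\ge\gamma(1-e^{-\gamma M/2})\,e^{-2\varepsilon M}e^{\gamma(B-y)}f(\hat T).$$
By (1), $\gamma\int_0^{\min\{S,M\}}e^{\gamma(B-y)}\,dy\ge1-e^{-\gamma M}$. So the job's term is at least $(1-e^{-\gamma M/2})^2e^{-2\varepsilon M}f(\hat T)$.

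The terms of all other jobs are nonnegative. Sum over the busy period and apply Lemma 2.3. ∎

### 4.2 Removing the cap

We bound the work of tiny jobs by a function of the arrival times alone:
$$\Delta_j=\sum_{n\ge j}b(M+a_n-a_j)\le\sum_{k\ge1}b(M+k-1)N_j(k).$$
Let $\sigma_M=2\gamma\sum_kk\,b(M+k-1)$, which tends to $0$ as $M\to\infty$. Take $M$ large enough that $\sigma_M+1/M\le1$. Lemma 2.2 and the inequality $x\le Me^{x/M}$ give
$$\mathbf E[e^{2\gamma\Delta_j}\mid\mathcal F_j]\le e^{\Lambda(1)\sigma_M},\qquad\mathbf E[N_j(M)e^{2\gamma\Delta_j}\mid\mathcal F_j]\le Me^{2\Lambda(1)}.\tag{9}$$

**Lemma 4.5.** *If job $0$ is ordinary, then $\hat T\le T$. For every $\varepsilon$-cost $f$,*
$$\mathbf E[f(T);\text{ordinary}]\le e^{\Lambda(1)\sigma_M}\,\mathbf E[f(\hat T);\text{ordinary}],$$
$$\mathbf E[f(T);\text{tiny}]\le Me^{2\Lambda(1)}\big(e^{-\gamma M/2}\mathbf E[f(R)]+f(0)\big).$$

*Proof.* Under preemptive priority, a job's service depends on which jobs outrank it, but not on their order.

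**Ordinary jobs.** Suppose job $0$ is ordinary. Define the stopping time
$$\tau=\min\{n\ge1:a_n\ge2M-B_0\}.$$
Among jobs $n<\tau$, the same ones outrank job $0$ with and without the cap. Indeed, ordinary jobs keep their boosts, and tiny jobs with $n<\tau$ outrank it in both systems.

With the cap, no job $n\ge\tau$ outranks job $0$, so $\hat T$ is $\mathcal F_\tau$-measurable. Without the cap, such a job outranks it only if
$$B_n>a_n+B_0\ge2M+a_n-a_\tau.$$
These extra jobs have total size at most $\Delta_\tau$, and they arrive no earlier than all the other jobs that outrank job $0$. Therefore $\hat T\le T\le\hat T+\Delta_\tau$. Conditioning on $\mathcal F_\tau$ and using (9) proves the first bound.

**Tiny jobs.** For any job $i$, let $j=j(i)$ be the last job with $a_j\le a_i-M$. Suppose $i$ is tiny. If a job $n>j$ equals or outranks $i$, then
$$a_n-B_n<a_i-2M<a_{j+1}-M.$$
Such jobs thus have total size at most $\Delta_{j+1}$. Jobs $n\le j$ have total remaining work $R_j$ at time $a_j$, and work that outranks $i$ is served whenever it is present. Hence $T_i\le(R_j-M)^++\Delta_{j+1}$, and
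$$f(T_i)\le Y_j:=\big(e^{-\gamma M/2}f(R_j)+f(0)\big)e^{2\gamma\Delta_{j+1}}.$$
At most $N_1(M)$ jobs $i$ have $j(i)=0$. By stationarity,
$$\mathbf E[Y_{j(0)}]=\sum_{i\ge1}\mathbf E[Y_0;\,j(i)=0]\le\mathbf E[Y_0N_1(M)].$$
Condition on $\mathcal F_1$ and use (9). ∎

*Proof of Theorem 4.2.* Split the event that job $0$ is ordinary according to whether $\hat T\le G$, $\hat T\le t+5M$, or neither. Lemma 4.4 and $\hat T\le T$ give
$$\mathbf E[f(\hat T);\text{ordinary}]\le f(0)\mathbf E[e^{2\gamma G}]+e^{10\gamma M}\mathbf E[f(\min\{T,t\})]+c(M,\varepsilon)\mathbf E[(f(T_\pi)-f(t))^+].$$
Here $\mathbf E[e^{2\gamma G}]<\infty$ by Lemma 2.2, and $f(0)\le\mathbf E[f(\min\{T,t\})]$. Choose $M$ large and then $\varepsilon$ small, so that
$$Me^{2\Lambda(1)-\gamma M/2}\le\delta,\qquad e^{\Lambda(1)\sigma_M}c(M,\varepsilon)\le1+\delta.$$
Adding the two bounds of Lemma 4.5 proves the theorem. ∎

## 5 Proof of Boost's tail optimality

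We can now state the main results. The first needs no independence and no regularity of any tail.

**Theorem 5.1.** *For every admissible input, preemptive γ-Boost satisfies the following.*

*(a) For every policy $\pi$, $\ \limsup_{t\to\infty}r_\pi(t)\ge1$.*

*(b) If $\mathbf E[e^{\gamma R}]=\infty$, as holds when $H(t)\sim C_{\rm FCFS}e^{-\gamma t}$, then*
$$\lim_{\theta\uparrow\gamma}\ \inf_\pi\frac{\mathbf E[e^{\theta T_\pi}]}{\mathbf E[e^{\theta T}]}=1.$$

Part (b) is the form in which [15] proves optimality for the class I M/G/1. The second result allows the competitor to be designed for one window of thresholds, however badly it performs elsewhere.

**Theorem 5.2.** *In a light-tailed GI/GI/1 with locally exponential FCFS tail,*
$$\lim_{L\to\infty}\ \liminf_{t\to\infty}\ \inf_\pi\ \frac1L\int_t^{t+L}r_\pi(u)\,du=1.$$
*Consequently, $\liminf_tr_\pi(t)\ge1$ for every policy $\pi$ such that $\mathbf P[T_\pi>t+y]/\mathbf P[T_\pi>t]\to e^{-\theta y}$ for some $\theta\ge0$ and all $y$.*

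**Remark 5.3.** Suppose a light-tailed GI/GI/1 has $H(t)\sim C_{\rm FCFS}e^{-\gamma t}$. By Theorems 3.1 and 5.1, γ-Boost has tail constant $\kappa C_{\rm FCFS}$, and no policy has a smaller one. This proves the conjecture of [15] for these queues. For dependent input, we prove optimality but do not claim that γ-Boost has a tail constant.

To use Theorem 4.2, we need to know that FCFS's cost is within a constant factor of optimal.

**Lemma 5.4.** *For each admissible input there is a constant $C_0$ such that $\mathbf E[f(R)]\le C_0\mathbf E[f(T_\pi)]$ for all $(\gamma/2)$-costs $f$ and all policies $\pi$.*

*Proof.* Apply Lemma 4.3 with $d_n=a_n$ and $\varphi=f$. In each busy period $\beta$,
$$\sum_{n\in\beta}\int_{W_n}^{R_n}f\le\frac2\gamma\sum_{n\in\beta}f(T_{\pi,n}).$$
Since $W_n=0$ at the start of every busy period, the left side equals $\sum_{n\in\beta}Y_n$, where $Y_n=\int_{W_{n+1}}^{R_n}f$. Lemma 2.3 gives $\mathbf E[Y_0]\le(2/\gamma)\mathbf E[f(T_\pi)]$.

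Now $Y_n$ is the time integral of $f(\text{workload})$ over the non-idle part of $[a_n,a_{n+1}]$. By (A3), there is a $k$ with $\mathbf P[a_k>1\mid\mathcal F_0]\ge\frac12$. On the event $\{R>1,\,a_k>1\}$, we have $Y_0+\dots+Y_{k-1}\ge f(R-1)$. Therefore
$$\tfrac12e^{-2\gamma}\,\mathbf E[f(R);R>1]\le k\,\mathbf E[Y_0].$$
Also, $\mathbf E[f(R);R\le1]\le e^{2\gamma}f(0)\le e^{2\gamma}\mathbf E[f(T_\pi)]$. So $C_0=e^{2\gamma}(1+4k/\gamma)$ works. ∎

Taking $w(u)=e^{\varepsilon u}$ in Lemma 5.4 and using (A2), we obtain
$$\mathbf E[e^{(\gamma+\varepsilon)T}]=\infty\quad\text{for every }\varepsilon>0.\tag{10}$$
In particular, $T$ is unbounded, so $r_\pi$ is well defined.

*Proof of Theorem 5.1.* Combine Lemma 5.4 with Theorem 4.2 at $t=0$. For each $\delta>0$, this yields $\varepsilon$ and $C$ such that all $\varepsilon$-costs and all policies satisfy
$$\mathbf E[f(T)]\le(1+\delta)\mathbf E[f(T_\pi)]+Cf(0).\tag{11}$$

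**(a)** Suppose that $r_\pi(u)\le q<1$ for all $u\ge u_0$, where $u_0\ge0$. Choose $\delta$ with $(1+\delta)q<1$. We use tent-shaped weights, in the spirit of Pólya peaks [5, Section 2.5]. For $s\ge0$, let $f_s$ have weight
$$w_s(u)=\exp(\varepsilon\min\{u,2s-u\}).$$
Since $f_s(x)=O(e^{(\gamma-\varepsilon)x})$, we have $\mathbf E[f_s(R)]<\infty$. Applying (11) to FCFS shows that $\mathbf E[f_s(T)]<\infty$.

By (8), $\mathbf E[f_s(T_\pi)]\le f_s(u_0)+q\,\mathbf E[f_s(T)]$. Substituting into (11) gives
$$\big(1-(1+\delta)q\big)\,\mathbf E[f_s(T)]\le(1+\delta+C)f_s(u_0).$$
As $s\to\infty$, $f_s(x)$ increases to $e^{(\gamma+\varepsilon)x}/(\gamma+\varepsilon)$. The right side stays bounded, so $\mathbf E[e^{(\gamma+\varepsilon)T}]<\infty$. This contradicts (10).

**(b)** For $\gamma-\varepsilon\le\theta<\gamma$, the function $e^{\theta x}$ is an $\varepsilon$-cost. So (11) gives
$$\mathbf E[e^{\theta T}]\le(1+\delta)\inf_\pi\mathbf E[e^{\theta T_\pi}]+C<\infty.$$
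By Lemma 5.4, the infimum tends to infinity as $\theta\uparrow\gamma$. Since $\delta$ is arbitrary and γ-Boost is itself a policy, the result follows. ∎

*Proof of Theorem 5.2.* Taking $\pi$ to be γ-Boost gives the upper bound. For the lower bound, we first repair $\pi$ in the busy periods where it delays a job beyond the window, and then apply Theorem 4.2.

**Setup.** Fix $\delta\in(0,1)$, and take $\varepsilon$ and $C$ from Theorem 4.2. Let $\bar V_j$ be the variable $\bar V$ shifted to job $j$, and define
$$Z=\sum_{j\ge0}\exp\Big(\gamma\sum_{i=1}^j(S_i-A_i)+\gamma\bar V_j\Big).$$
Lemma 3.2 implies $\mathbf E[\bar V]<\infty$, so $\bar V_j/j\to0$ almost surely. The negative drift then makes $Z$ finite. By dominated convergence, there is $z\ge1$ with
$$\mathbf E\big[\min\{D,\ e^{2\gamma v}\,\mathbf P[Z>z\mid\mathcal A]\}\big]\le\delta.\tag{12}$$

Fix $L\ge\gamma^{-1}\log(2z)$. Let $f$ have weight $w(u)=\exp(-\varepsilon\operatorname{dist}(u,[t,t+L]))$. Then $f(x)\le e^{\gamma x}/\gamma$ for all $x$, and
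$$\Gamma:=f(t+L)-f(t)\ge e^{\gamma(t+L)}/(2\gamma).$$

**Repairing the competitor.** Let $\pi'$ follow $\pi$ in each busy period where all of $\pi$'s response times are at most $t+L$, and follow γ-Boost in the others. This is a policy. In each busy period $\beta$,
$$\sum_{n\in\beta}(f(T_{\pi',n})-f(t))^+\le\sum_{n\in\beta}\big(f(\min\{T_{\pi,n},t+L\})-f(t)\big)^++\sum_{n\in\beta}f(T_n)\,\mathbf 1\Big(\sum_{j\in\beta,\,j\ge n}f(T_j)>\Gamma\Big).$$
This is immediate when $\pi'$ follows $\pi$. Otherwise, the first sum on the right is at least $\Gamma$, while the terms omitted from the second sum total at most $\Gamma$.

If $j\ge0$ is in job $0$'s busy period, then $R_j=R+\sum_{i=1}^j(S_i-A_i)$. By Lemma 3.2, the inner sum for $n=0$ is thus at most $e^{\gamma R}Z/\gamma$. Lemma 2.3 now gives
$$\mathbf E[(f(T_{\pi'})-f(t))^+]\le\int_t^{t+L}e^{\gamma u}\mathbf P[T_\pi>u]\,du+\mathbf E\big[f(T);\,2e^{\gamma R}Z>e^{\gamma(t+L)}\big].\tag{13}$$

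**The cost of the repair.** We bound $\mathbf E[f(R+\bar V);Z>z\mid\mathcal A]$ in two ways. By Lemma 3.2 and (8), it is at most $D\,\mathbf E[f(R)]$. Since $R$ is independent of later jobs, it is also at most $e^{2\gamma v}\mathbf P[Z>z\mid\mathcal A]\,\mathbf E[f(R)]$. So (12) gives
$$\mathbf E[f(T);Z>z]\le\delta\,\mathbf E[f(R)].$$
If instead $Z\le z$, then $e^{\gamma\bar V}\le z$, so $f(T)\le z^2f(R)$. With $y=t+L-\gamma^{-1}\log(2z)$, the last term of (13) is therefore at most
$$\delta\,\mathbf E[f(R)]+z^2\,\mathbf E[f(R);R>y].$$

**Taking limits.** Let $t\to\infty$. Use (8) and Theorem 3.1, with domination provided by Lemma 3.2 and by (2) with $\eta=\varepsilon/2$. We obtain
$$\frac{\mathbf E[f(R)]}{g(t)}\to L+\frac2\varepsilon,\qquad\frac{\mathbf E[f(T)]}{g(t)}\to\kappa\Big(L+\frac2\varepsilon\Big),\qquad\frac{\mathbf E[f(\min\{T,t\})]}{g(t)}\to\frac\kappa\varepsilon.$$
Similarly, since $\mathbf E[f(R);R>y]=f(y)H(y)+\int_y^\infty w(u)g(u)\,du$,
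$$\limsup_t\frac{\mathbf E[f(R);R>y]}{g(t)}\le\frac{1+\log(2z)}\gamma+\frac1\varepsilon.$$
The integral in (13) equals $(\kappa+o(1))\,g(t)\int_t^{t+L}r_\pi$, where the $o(1)$ term is uniform in $\pi$. Applying Theorem 4.2 to $\pi'$ therefore gives
$$\kappa L\le(1+\delta)\,\kappa\,\liminf_t\inf_\pi\int_t^{t+L}r_\pi(u)\,du+3\delta L+C',$$
where $C'$ does not depend on $L$. Divide by $\kappa L$, let $L\to\infty$, and then let $\delta\to0$.

**Regular competitors.** If $\theta<\gamma$, then $r_\pi(t)\to\infty$. If $\theta\ge\gamma$, then $r_\pi(u)\le(1+o(1))r_\pi(t)$ uniformly for $u\in[t,t+L]$. The window bound then gives $\liminf_tr_\pi(t)\ge1$. ∎

## 6 What cannot be improved

The first two examples repeat a cycle of jobs independently. Each cycle starts two time units after all jobs of the previous one finish. In the stationary version, a tail probability is the expected number of jobs per cycle that exceed the threshold, divided by the expected number of jobs per cycle. In both examples $Y$ is exponential with mean $1$, and $\gamma=1$.

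**Example 6.1 (condition (A3) cannot be dropped).** A job of size $\log2$ arrives at time $0$. At time $\log(8/5)$, a batch of total size $Y$ arrives. The batch consists of jobs of size $s=\log(4/3)$, preceded by one smaller job holding the remainder.

Under FCFS, the batch jobs have response times $\log(5/4)+Y-ks$ for $0\le k\le Y/s$. For large $t$, the expected number that exceed $t$ is $\frac54\sum_{k\ge0}(\frac34)^ke^{-t}=5e^{-t}$.

Under γ-Boost, the whole batch preempts the first job, since $\log(8/5)-b(s)=\log(2/5)<-b(\log2)$. The batch contributes $4e^{-t}$ and the first job contributes $2e^{-t}$. Thus $r_{\rm FCFS}(t)=5/6$ for large $t$, even though sizes are bounded and the FCFS tail is exactly exponential.

**Example 6.2 (preemption cannot be dropped).** A job of size $Y$ arrives at time $0$, and a job of size $\log2$ arrives at time $\log(4/3)$. This input is admissible, with $N(1)\le2$.

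Nonpreemptive γ-Boost coincides with FCFS. For large $t$, it has $\frac52e^{-t}$ jobs per cycle above $t$ in expectation. Preemptive γ-Boost lets the second job through whenever $Y>\log3$, which reduces this to $2e^{-t}$.

**Example 6.3 (windows cannot be replaced by single thresholds).** Take the M/D/1 with unit sizes and load $\rho$, where γ-Boost is FCFS. For an integer $k$, let $\pi_k$ demote each job that arrives to find $k$ undemoted jobs. Undemoted jobs are served in FCFS order with preemptive priority over demoted ones.

Only demoted jobs can have response time above $k$. The fraction demoted is the M/D/1/$k$ blocking probability $(1-\rho)q_k/(1-\rho q_k)$, where $q_k$ is the probability that an arrival to the infinite-buffer queue finds at least $k$ jobs [13, Section 9.8]. Here $q_k=H(k)$.

Choose $k_1<k_2<\cdots$ so that job $0$'s busy period contains more than $k_{i+1}$ jobs with probability at most $H(k_i)/i$. Let $\pi$ use $\pi_{k_i}$ in busy periods $\beta$ with $k_i<|\beta|\le k_{i+1}$, and FCFS when $|\beta|\le k_1$. This policy looks ahead, which [15] also allows. A response time above $k_i$ requires $|\beta|>k_i$, so
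$$\mathbf P[T_\pi>k_i]\le\mathbf P[T_{\pi_{k_i}}>k_i]+H(k_i)/i.$$
Hence $\liminf_tr_\pi(t)\le1-\rho$.

## 7 Conclusion

The optimality of γ-Boost comes from a sample-path property: it exactly solves a fractional due-date problem whose cost tracks the response time tail. This makes the policy tail-optimal for every admissible input, with the input law entering only through $\gamma$. In the GI/GI/1 with a locally exponential tail, we also obtain its exact gain and optimality on long windows.

Two questions remain. The first is which dependent inputs satisfy the window bound, since our proof uses independence to control the cost of the repair. The second is what should replace γ-Boost when large batches drive the tail. Example 6.1 suggests that such a policy should take remaining sizes into account.

## A Tail optimality with partial information

Suppose each job of an admissible input carries a label $J_n$ from a finite set, with labels and input jointly stationary. Given all arrival times and labels, assume that sizes are independent and that the law of $S_n$ depends only on $J_n$. Assume also that, for some $\theta>\gamma$, the quantity $\mu_j(\theta)=\mathbf E[e^{\theta S}\mid J=j]$ is finite for every label $j$.

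Following [15], give label $j$ the boost
$$b_j=\frac1\gamma\log\frac{\mu_j(\gamma)}{\mu_j(\gamma)-1}.$$
In this appendix, $T$ is the response time under the nonpreemptive version of this policy.

Call a policy *label-based* if it is nonpreemptive, it is jointly stationary with the labels, and its waiting time $Q=T_\pi-S$ is independent of $S$ given $J$. This expresses that a job's size is learned only by serving it. The policy may know all future arrival times and labels. FCFS and the Boost policy above are label-based.

**Theorem A.1.** *Under these assumptions, both parts of Theorem 5.1 hold with $\pi$ ranging over label-based policies.*

For finitely many labels, this gives the partial-information conjecture of [15, Remark 5.2], which is also raised in [7]. The Poisson case overlaps with [10], which treats a Markovian job model and allows preemption.

*Proof.* It suffices to establish (11), because the rest of the proof of Theorem 5.1 is unchanged. For an $\varepsilon$-cost $f$, job $0$'s fractional cost under a label-based policy $\pi$ is
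$$\Phi_\pi=\gamma\int_0^Sf(Q+b_J+y)\,dy.$$
Condition on $Q$ and on $J=j$, and apply (7). The mean of $f(T_\pi)/f(Q)$ lies between $\mu_j(\gamma-\varepsilon)$ and $\mu_j(\gamma+\varepsilon)$. The mean of $\Phi_\pi/f(Q)$ lies between the values of $(\gamma/\theta)e^{\theta b_j}(\mu_j(\theta)-1)$ at $\theta=\gamma-\varepsilon$ and $\theta=\gamma+\varepsilon$. All four bounds tend to $\mu_j(\gamma)$ as $\varepsilon\to0$. So for small $\varepsilon$,
$$(1+\delta)^{-1}\mathbf E[f(T_\pi)]\le\mathbf E[\Phi_\pi]\le(1+\delta)\mathbf E[f(T_\pi)].\tag{14}$$

Let $\Phi$ and $\Phi^{\rm pre}$ be job $0$'s fractional costs under the nonpreemptive and preemptive versions of Boost. Lemmas 4.3 and 2.3, with $\varphi=\gamma f$, give $\mathbf E[\Phi^{\rm pre}]\le\mathbf E[\Phi_\pi]$.

Put $\bar b=\max_jb_j$. Every job that arrives by time $-\bar b$ outranks job $0$, and every job that outranks job $0$ arrives before time $\bar b$. Suppose the workload at time $-\bar b$ exceeds $2\bar b$. Both versions then work only on jobs that outrank job $0$ until all of them finish, and then serve job $0$ without interruption. In this case $\Phi=\Phi^{\rm pre}$.

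Otherwise, $T\le2\bar b+X$, where $X$ is the total size of the $N'$ jobs that arrive in $(-\bar b,\bar b)$. Then
$$\Phi\le2f(T+\bar b)\le2f(0)e^{(\gamma+\varepsilon)(3\bar b+X)}.$$
Let $\mu=\max_j\mu_j(\gamma+\varepsilon)$. Shifting to the first of these $N'$ jobs, as in the proof of Lemma 4.5, gives
$$\mathbf E[e^{(\gamma+\varepsilon)X}]\le\mathbf E[\mu^{N'}]\le\mathbf E[N(\bar b)\,\mu^{N(2\bar b)}]<\infty.$$
Hence $\mathbf E[\Phi]\le\mathbf E[\Phi_\pi]+Cf(0)$. Applying (14) to both policies and renaming $\delta$ gives (11). ∎
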